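# The Log-Log Price of Randomly Perturbed Representatives in Multiscale Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale methods for optimal transport (OT) predict the support of a fine plan from that of a coarse plan. To make the coarse solution unique, Sun, Zhang, Diao and Dai move the representative of each coarse cell to a random point of that cell. We ask how many cells must then be added around the predicted support before it contains an optimal fine plan. On a grid of $n^d$ cells, $d\ge2$, with uniformly distributed representatives, we prove that at least $c\log\log n$ cells are needed with high probability for every pair of positive Hölder densities. For constant densities, where unperturbed representatives need no enlargement, we prove a matching upper bound. In particular, the longest edge of the quadratic optimal matching between two jittered samples has order $\log\log n$ cell widths. The upper bound rests on a comparison of the dual potential with its own translates and needs no uniform convexity.

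## 1 Introduction

An optimal transport plan between two images is sparse, and multiscale methods [2,3,4] exploit this by solving a coarse problem first. The children of its support form the initial active set of the next level. The method MSIPRM of Sun, Zhang, Diao and Dai [1] adds one ingredient: the coarse costs are evaluated at randomly perturbed cell centers. This makes the coarse solution almost surely unique, which their support identification requires.

The perturbation also changes the support that is identified. Since no point leaves its cell, one might expect a dilation by a fixed number of cells to compensate. We show that it does not, and we determine the correct order for constant densities.

Several lines of work are related. Neighbors of the predicted support are added in [3], and the shielding neighborhoods of [4] certify optimality a posteriori. Error estimates for discretized OT control mean-square errors [5,6] or the optimal value [7], whereas an active set must contain every edge. For independent points, the bottleneck distance was determined in the plane by Leighton and Shor [9]. For perturbed lattices, Elboim, Spinka and Yakir [10] construct matchings with optimal tails. Neither work concerns the minimizer of the quadratic cost, and in our setting the bottleneck distance is at most $\sqrt d$.

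The closest work is the large-scale regularity theory of Goldman, Huesmann and Otto [8]. Its iteration allows a bounded shift at each dyadic scale, and summing these shifts gives a logarithm [8, (1.29)]. In stochastic homogenization, Lipschitz estimates without such a loss are known for uniformly convex energies [11]. The energy here is piecewise linear, and a uniform Lipschitz estimate is false.

Our contributions are the following.

- **Lower bound.** For all positive Hölder densities, uniformly distributed representatives force a dilation by $c\log\log n$ cells (Theorem 2).
- **Upper bound.** For constant densities, $C\log\log n$ cells suffice, with a doubly exponential tail (Theorem 1). To our knowledge, neither the unboundedness of the longest edge between jittered samples nor a sublogarithmic bound on it was known.
- **Choice of perturbation.** Perturbing only the source already gives uniqueness, and for constant densities it requires no dilation (Proposition 1). If the source points fill their cells, any perturbation of the target, however small, brings back the $\log\log n$.

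Section 2 defines the model. Section 3 collects deterministic estimates. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

**Notation.** The letter $e$ ranges over $\pm e_1,\dots,\pm e_d$. We write $\langle F\rangle_{x,r}$ for the mean of $F$ over the ball $B_r(x)$, and $\|F\|_{x,r}=\langle|F|^2\rangle_{x,r}^{1/2}$. We fix a radial mollifier $\rho\ge0$ supported in $B_1$ and put $\rho_r=r^{-d}\rho(\cdot/r)$. The constants $c,C>0$ depend only on $d$, except in Section 5 and Appendix D, where they also depend on the densities and amplitudes. Throughout, $d\ge2$ and $n$ is a sufficiently large power of two.

## 2 Preliminary

Lengths are measured in coarse cells. Let
$$\Omega=[0,n]^d,\qquad \mathbb L=(\mathbb Z+\tfrac12)^d,\qquad \Lambda=\mathbb L\cap\Omega,\qquad \square_k=k+[-\tfrac12,\tfrac12]^d .$$
Let $f,g$ be positive Hölder continuous probability densities on $[0,1]^d$. The masses are $\mu_k=\int_{\square_k}f(x/n)\,dx$ and $\nu_k=\int_{\square_k}g(x/n)\,dx$.

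The law of the perturbation is not specified in [1]. We take amplitudes $\sigma,\sigma'\in[0,1]$, not both zero, and representatives
$$x_k=k+\xi_k,\qquad y_k=k+\eta_k,\qquad k\in\Lambda .$$
All perturbations are independent, with $\xi_k$ uniform on $[-\frac\sigma2,\frac\sigma2]^d$ and $\eta_k$ uniform on $[-\frac{\sigma'}2,\frac{\sigma'}2]^d$. The *coarse plan* $X$ minimizes $\sum X_{kl}\frac12|x_k-y_l|^2$ among plans with marginals $\mu,\nu$.

The plan $X$ is almost surely unique, by a standard argument (cf. [14]). Two optimal plans would give a simple cycle with $\sum_i x_{k_i}\cdot(y_{l_i}-y_{l_{i+1}})=0$. If $\sigma>0$, this is a nontrivial affine equation in $x_{k_1}$ and has probability zero. The case $\sigma'>0$ is symmetric.

In the *fine problem*, every cell is split into $2^d$ children, each represented by its center. For an integer $w\ge0$, define
$$\mathcal N(w)=\bigcup_{X_{kl}>0}\ \bigcup_{|k'-k|_\infty,\,|l'-l|_\infty\le w}\operatorname{child}(k')\times\operatorname{child}(l').$$
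Thus $\mathcal N(0)$ is the initial active set of [1, Section 4.1]. The **margin** $w_n$ is the least $w$ such that $\mathcal N(w)$ contains the support of some optimal fine plan.

If $f=g=1$, the optimal fine plan is diagonal and $X$ is a permutation $\tau$ of $\Lambda$. Hence
$$w_n\le\Delta_n:=\max_{k}|\tau k-k|_\infty. \tag{1}$$

**Proposition 1.** *If $f=g=1$ and $\sigma+\sigma'+(d-1)\sigma\sigma'\le1$, then $w_n=\Delta_n=0$ almost surely.*

*Proof.* Let $\tau$ be any permutation and $j_k=\tau k-k$. Its cost exceeds that of the identity by
$$\sum_k x_k\cdot(y_k-y_{\tau k})=\sum_k\Big[\tfrac12|j_k|^2+j_k\cdot(\eta_{\tau k}-\xi_k)+\xi_k\cdot(\eta_k-\eta_{\tau k})\Big].$$
Fixed points contribute zero. For any other $k$, split the bracket into coordinates. A coordinate in which $j_k$ vanishes contributes at least $-\sigma\sigma'/2$. A coordinate in which $j_k$ equals $m\ge1$ is nonincreasing in $\xi_k$, so it contributes at least $\frac m2(m-\sigma-\sigma')$. Negative $m$ are symmetric. Each bracket is therefore nonnegative, and uniqueness finishes the proof. ∎

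## 3 Deterministic Estimates for Constant Densities

In this section and the next, $f=g=1$. The estimates of this section hold for arbitrary $x_k,y_k\in\square_k$. They are in the spirit of [8], and we prove them directly in the form needed.

### 3.1 The Reflected Potential

Choose dual variables with
$$\beta_l-\alpha_k\le\tfrac12|x_k-y_l|^2,\qquad\text{with equality if } l=\tau k. \tag{2}$$
Extend the points, $\tau$, $\alpha$ and $\beta$ to $\mathbb L$ by repeated reflection in the faces of $\Omega$. Folding $\mathbb R^d$ onto $\Omega$ does not increase distances, so (2) holds for all $k,l\in\mathbb L$. Define
$$u(x)=\max_{l}\big[\beta_l-\tfrac12|x-y_l|^2\big].$$
Then $u$ is $2n$-periodic and $\varphi=u+\frac12|x|^2$ is convex. With $J_k=y_{\tau k}-x_k$,
$$u(x)\ge u(x_k)+J_k\cdot(x-x_k)-\tfrac12|x-x_k|^2. \tag{3}$$

Put $j(x)=j_k=\tau k-k$ on $\square_k$, and let $L=2d+\operatorname{Lip}u$. By (2) and (3),
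$$|j|\le L,\qquad |\beta_l-u(l)|\le CL^2. \tag{4}$$
On $\square_k$, let $o=1+\operatorname{diam}\partial\varphi(\square_k)$. Since $y_{\tau k}\in\partial\varphi(x_k)$, we have $|j-\nabla u|\le Co$ almost everywhere. Also $o\le CL$. Finally, set
$$u_r=u*\rho_r,\qquad E(r)=\sqrt L+\sup_x\|j\|_{x,r}.$$
The next lemma is proved in Appendix A.

**Lemma 1.** *For $r\ge L$ and $x\in\mathbb R^d$, the following statements hold.*

(i) *$\langle o\rangle_{x,r}\le C$ and $\|\nabla u\|_{x,r}\le CE(r)$.*

(ii) *$\|D^i(u_{r/2}-u_r)\|_\infty\le Cr^{1-i}\big(1+E(r)^2/r\big)$ for $i=0,1,2$.*

(iii) *If $\tilde u$ is $u$ minus an affine function with slope $p\in\mathbb Z^d$, $|p|\le L$, then*
$$\|j-p\|_{x,r}^2\le C\big(1+\|j-p\|_{x,10r}\big)\big(1+r^{-1}\|\tilde u\|_{x,10r}\big).$$

### 3.2 Passing Between Scales

The Lipschitz constant of $u$ at scale $q$ is measured by
$$\omega(q)=\max_e\,\sup_x\frac{u(x+qe)-u(x)}q\ \ge0 .$$
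It vanishes when $q$ is a multiple of $2n$. The following proposition is proved in Appendix B.

**Proposition 2.**

(i) *For every $q\ge2$, $L\le C(\omega(q)+\log q)$. In particular, $L\le C\log n$.*

(ii) *For $r\ge L^3$ and $x\in\mathbb R^d$, there is $p\in\mathbb Z^d$ such that $\|j-p\|_{x,r}\le C$ and $|u(x')-u(x)-p\cdot(x'-x)|\le Cr$ for all $x'\in B_r(x)$.*

## 4 The Upper Bound

Proposition 2 loses a constant whenever the scale is halved. We now use randomness to pass from scale $q^{21/20}$ to scale $q$ at the same price. Let $\bar L=C\log n$ be a deterministic upper bound for $L$.

### 4.1 Comparison with Translates

Comparing a minimizer with its translates is a classical device in periodic media [12,13]. A random sample has no translation symmetry. However, a block of side $\ell$ contains $2\ell^d$ independent perturbations and has only $\exp(C\bar L\ell^{d-1})$ possible boundary conditions. All blocks therefore have nearly the same optimal cost, simultaneously for all boundary conditions. This will replace periodicity.

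Let $\ell\le n$ be a power of two. For $a,z\in\ell\mathbb Z^d$, define
$$Q_a=\mathbb L\cap(a+[0,\ell]^d),\qquad W^z=u(\cdot+z)-u,\qquad \tau^zk=\tau(k+z)-z,$$
$$P^z(a)=\ell^{-d}\sum_{k\in Q_a}\big[W^z(\tau^zk)-W^z(\tau k)\big].$$
The quantity $P^z(a)$ pairs the difference of two displacements with the gradient of the difference of their potentials. Lemma 2, proved in Appendix C, shows that it is almost nonnegative, and positive wherever the slopes differ substantially.

**Lemma 2.** *Let $\bar L^5\le\ell\le n$.*

(i) *On an event $\mathcal E_\ell$ of probability at least $1-\exp(-\ell)$, we have $P^z(a)\ge-C\bar L^2\ell^{-1/2}$ for all $a,z\in\ell\mathbb Z^d$.*

(ii) *There is $C_0=C_0(d)$ such that $|W^z(a+\ell e)-W^z(a)|\ge C_0\ell$ implies $P^z(a)\ge1$.*

Now let $q$ be a power of two with $\bar L^{100}\le q\le n$. Let $\ell=\ell(q)$ and $K=K(q)$ be the least powers of two with
$$\ell\ge q^{1/2},\qquad K\ge q^{1/20}.$$
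In the next two statements, $a$ ranges over $\ell\mathbb Z^d$, and all balls have a common arbitrary center.

**Lemma 3.** *Let $W=W^z-b$, where $z\in\ell\mathbb Z^d$, $|z|\le Kq$ and $b\ge0$. Fix $e$ and put*
$$\mathcal S=\{a: W(a)\ge2q,\ |W(a+\ell e)-W(a)|\ge C_0\ell\}.$$
*On $\mathcal E_\ell$, for every $R>0$,*
$$\#(\mathcal S\cap B_R)\le C\bar L^2q^{-1/4}\,\#\{a\in B_{R+2q^2}:W(a)>0\}.$$

*Proof.* Let $H(s)=\min\{(s/q-1)_+,1\}$ and $\Psi(s)=\int_0^sH$. Let $0\le\chi\le1$ be $q^{-2}$-Lipschitz, equal to $1$ on $B_R$ and to $0$ outside $B_{R+q^2}$. Since $\tau$ and $\tau^z$ are bijections of $\mathbb L$,
$$\sum_k\big[(\chi\Psi(W))(\tau^zk)-(\chi\Psi(W))(\tau k)\big]=0. \tag{5}$$
The function $W$ is $2\bar L$-Lipschitz, $H$ is $q^{-1}$-Lipschitz, and $0\le\Psi(W)\le\bar LKq$. For $k\in Q_a$, the summand in (5) therefore equals
$$\chi(a)H(W(a))\big[W(\tau^zk)-W(\tau k)\big]+O\big(\bar L^3\ell/q+\bar L^2K/q\big).$$
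At the points involved, $W$ differs from $W(a)$ by at most $C\bar L\ell\le q$. So both the summand and its main term vanish unless $W(a)>0$ and $a\in B_{R+2q^2}$. If $N$ is the number of such $a$, then
$$\sum_a\chi(a)H(W(a))P^z(a)\le C\bar L^2q^{-1/4}N.$$
By Lemma 2, the left side is at least $\#(\mathcal S\cap B_R)-C\bar L^2q^{-1/4}N$. ∎

### 4.2 A Finite Level-Set Iteration

The next argument is a De Giorgi iteration. Lemma 2 gives no coercivity for small slope differences, so every step raises the level by a constant. Each step also gains a power of $q$, so boundedly many steps suffice.

**Proposition 3.** *On $\mathcal E_{\ell(q)}$, we have $\omega(q)\le\omega(Kq)+C$.*

*Proof.* Fix $e$. For $t\ge\omega(Kq)$ and $1\le m<K$, put
$$\mathcal B_t=\{a:u(a+qe)-u(a)>tq\},\qquad W_m=W^{mqe}-tmq .$$
Let $\mathcal S_m$ be the set associated with $W_m$ in Lemma 3. If $W_m(a)>0$, then $a+iqe\in\mathcal B_t$ for some $0\le i<m$. Lemma 3 thus gives
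$$\#(\mathcal S_m\cap B_{R+q})\le C\bar L^2q^{-1/4}K\,\#(\mathcal B_t\cap B_{R+4q^2}). \tag{6}$$

Let $a\in\mathcal B_{t+C_0+3}$, and set $D_i=u(a+(i+1)qe)-u(a+iqe)-tq$. Then $D_0>(C_0+3)q$, whereas $\sum_{i<K}D_i\le0$. Let $m$ be the first index with $D_m\le0$, so that $1\le m<K$. We have
$$W_m(a)=\sum_{i<m}D_i\ge D_0,\qquad W_m(a+qe)=W_m(a)-D_0+D_m\le W_m(a)-D_0 .$$
Consequently, $\max\{W_m,2q\}$ decreases by at least $(C_0+1)q$ from $a$ to $a+qe$.

Divide this segment into $q/\ell$ steps of length $\ell$. No step decreases the function by more than $2\bar L\ell$. Hence at least $q/(2\bar L\ell)$ steps decrease it by $C_0\ell$ or more, and their starting points belong to $\mathcal S_m$. A given point is used by at most $q/\ell$ choices of $a$. Summing (6) over $m$ yields
$$\#(\mathcal B_{t+C_0+3}\cap B_R)\le C\bar L^3K^2q^{-1/4}\,\#(\mathcal B_t\cap B_{R+4q^2}).$$
Since $\bar L\le q^{1/100}$, the prefactor is at most $Cq^{-12/100}\le q^{-1/10}$.

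Apply this inequality $30d$ times. For $t^*=\omega(Kq)+30d(C_0+3)$, it gives
$$\#(\mathcal B_{t^*}\cap B_{q^2})\le q^{-3d}(Cq^2)^d<1 .$$
The center was arbitrary, so $\mathcal B_{t^*}$ is empty. Passing from $\ell\mathbb Z^d$ to $\mathbb R^d$ changes the difference quotient by at most $C\bar L\ell/q\le1$. ∎

**Theorem 1.** *Let $f=g=1$. For all amplitudes and all $t\ge C\log\log n$,*
$$\mathbb P(\Delta_n>t)\le\exp(-\exp(ct)).$$

*Proof.* Let $c_1$ be a small constant, and let $q_0$ be the least power of two above $\exp(c_1t)$. The assumption on $t$ ensures $q_0\ge\bar L^{100}$. Set $q_{i+1}=K(q_i)q_i\ge q_i^{21/20}$, and stop at the first $N$ with $q_N\ge2n$. Then $N\le C\log\log n$ and $\omega(q_N)=0$.

The events $\mathcal E_{\ell(q_i)}$, $i<N$, all occur except with probability at most $2\exp(-\sqrt{q_0})$. When they do, Proposition 3 gives $\omega(q_0)\le C\log\log n$. By Proposition 2(i),
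$$\Delta_n\le L\le C(\log\log n+c_1t)\le t,$$
provided that $c_1$ is chosen small and then $t/\log\log n$ large. ∎

**Remark 1.** Suppose that every coarse level of a dyadic hierarchy is perturbed. Apply Theorem 1 at each level with the same $t=C\log\log n$; for grids of bounded size its conclusion is trivial. A union bound shows that, with probability at least $1-1/n$, all levels have displacement at most $t$ of their own cells. Dilating by $2t$ cells then makes the first sparse subproblem exact at every level. Each such subproblem has $O(n^d(\log\log n)^d)$ variables.

## 5 The Lower Bound

We return to general densities. By Cordero-Erausquin [17], building on Caffarelli's regularity theory, the optimal map between positive Hölder densities on a flat torus is a $C^{1,\gamma}$ diffeomorphism for some $\gamma>0$, and it lifts to the gradient of a convex function.

We apply this to the even reflections of $f$ and $g$; reflection is used similarly in [18]. By uniqueness, the map commutes with the reflections. It therefore preserves the cube, and its derivative at the corner $0$ is a diagonal matrix $A_0$. After rescaling to $\Omega$, the map $T=\nabla\Phi$ satisfies
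$$cI\le DT\le CI,\qquad |DT(x)-DT(x')|\le C(|x-x'|/n)^\gamma,\qquad f(x/n)=g(Tx/n)\det DT(x). \tag{7}$$

We assume in this section that
$$\sigma'>(1-\sigma)\max_i(A_0)_{ii}. \tag{8}$$
For $f=g=1$, this means $\sigma+\sigma'>1$. For $\sigma=1$ and $\sigma'>0$, it holds for all densities.

### 5.1 A Pattern That Forces Long Edges

The pattern is modeled on the classical example showing that Riesz transforms are unbounded on $L^\infty$. For a positive definite matrix $A$, put
$$\zeta_A(x)=(x\cdot e_1)\,(x\cdot Ax)^{-d/2},\qquad Z_A=A^{-1}\nabla\zeta_A .$$
The field $Z_A$ is homogeneous of degree $-d$. The substitution $x\mapsto A^{1/2}x$ shows that it is divergence-free away from $0$. For a field $\theta$ with values in $[-1,1]^d$ that is homogeneous of degree $0$, define
$$G_A=Z_A\cdot(\sigma'I+\sigma A)\theta-\sum_iA_{ii}|(Z_A)_i| .$$

If $\theta$ is the coordinatewise sign of $Z_{A_0}$, then (8) shows that $G_{A_0}$ has positive mean on the unit sphere. By approximation, we fix a $\theta$ with this property that is smooth away from $0$. By continuity, there is $\varepsilon_0\in(0,\frac12)$ such that
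$$\int_{S^{d-1}}G_{DT(x)}\ge c\qquad\text{for all }x\in\Omega_0:=[\varepsilon_0n/2,\ \varepsilon_0n]^d. \tag{9}$$

Let $R=(\log n)^{1/(2d)}$ and $k_0\in\Lambda\cap\Omega_0$. Translate the source coordinates so that $k_0=0$. Let $T_0$ be the affine Taylor polynomial of $T$ at this point, and write $\hat l=T_0^{-1}l$. We say that *the pattern occurs at $k_0$* if
$$\big|\xi_k+\tfrac\sigma2\theta(k)\big|\le\tfrac1R\quad(1\le|k|\le4R),\qquad \big|\eta_l-\tfrac{\sigma'}2\theta(\hat l)\big|\le\tfrac1R\quad(1\le|\hat l|\le4R).$$
This event has probability at least $\exp(-CR^d\log R)=n^{-o(1)}$. The following lemma, proved in Appendix D, holds whatever the remaining perturbations are.

**Lemma 4.** *Suppose that the pattern occurs at $k_0$. Let $\delta\ge1$ be a $C$-Lipschitz function on $\mathbb R^d$ such that $|l-Tk|\le\delta(k)$ whenever $X_{kl}>0$. If $\|\delta\|_{k_0,s}\le t$ for all $s\ge1$, then $t\ge c\log R$.*

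### 5.2 From Long Edges to the Margin

The fine plan may itself deviate from $T$, and it need not be unique. We therefore look for the pattern at places where all optimal fine plans are close to $T$ on average.

**Theorem 2.** *Let $f,g$ be positive Hölder densities, and assume (8). Then*
$$\mathbb P(w_n\le c\log\log n)\le\exp(-n^{d-1}).$$

*Proof.* For $\Gamma\subset\Omega\times\Omega$, let $d_\Gamma(x)=\operatorname{dist}((x,Tx),\Gamma)$, extended to $\mathbb R^d$ by reflection. This function is $C$-Lipschitz. Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. It preserves Lipschitz bounds, and on periodic functions it is of weak type $(1,1)$ and bounded on $L^2$.

We first claim that, for $(x,y)\in\Omega\times\Omega$,
$$(x-x')\cdot(y-y')\ge0\ \text{ for all }(x',y')\in\Gamma\quad\Longrightarrow\quad|y-Tx|\le C\mathcal Md_\Gamma(x). \tag{10}$$
Let $D=|T^{-1}y-x|$, and let $m$ be the midpoint of $x$ and $T^{-1}y$. By (7), $(x-m)\cdot(y-Tm)\le-cD^2$. The hypothesis then forces $d_\Gamma(m)\ge cD$. The Lipschitz bound gives $\langle d_\Gamma\rangle_{x,D}\ge cD$, which proves (10).

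Fix a nonrandom optimal fine plan $\pi_0$ and put $d_0=d_{\operatorname{spt}\pi_0}$. We bound $d_0$ by the usual stability argument (cf. [19]). The plan $\pi_0$ also minimizes the cost $\Phi(x)+\Phi^*(y)-x\cdot y$, which is comparable to $|y-Tx|^2$. Rounding the continuous plan to the fine grid gives a competitor of cost at most $Cn^d$. Hence $\int_\Omega d_0^2\le Cn^d$, and the nonrandom function $h=\mathcal M\mathcal Md_0$ satisfies $\int_\Omega h^2\le Cn^d$.

Let $\pi$ be an optimal fine plan supported in $\mathcal N(w_n)$. Since $(\pi+\pi_0)/2$ is optimal, its support is monotone. Thus (10) gives $d_{\operatorname{spt}\pi}\le C(1+\mathcal Md_0)$. Every pair of $\pi$ lies within $C(w_n+1)$ of the monotone set $\Gamma=\{(x_k,y_l):X_{kl}>0\}$. Therefore $d_\Gamma\le C(w_n+1+\mathcal Md_0)$, and a second use of (10) yields
$$|l-Tk|\le\delta(k):=C\big(w_n+1+h(k)\big)\qquad\text{whenever }X_{kl}>0 .$$

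By the weak type inequality for $h^2$, at least $cn^d$ points $k_0\in\Lambda\cap\Omega_0$ satisfy $\|h\|_{k_0,s}\le C$ for all $s\ge1$. Select $cn^d/R^d$ of them at mutual distance at least $10R$. Their patterns are independent, so the probability that none occurs is at most $\exp(-n^{d-o(1)})$. If one occurs, Lemma 4 gives $C(w_n+1)\ge c\log R$. ∎

Together with (1), the two theorems determine the order of the margin.

**Corollary 1.** *Let $f=g=1$ and $\sigma+\sigma'>1$. With probability at least $1-1/n$,*
$$c\log\log n\le w_n\le\Delta_n\le C\log\log n .$$
*In particular, take two independent samples of $[0,1]^d$, each with one uniform point in every cell of the $n^d$ grid. With high probability, the longest edge of their quadratic optimal matching has order $n^{-1}\log\log n$.*

## 6 Conclusion

With representatives uniformly distributed in their cells, no fixed dilation of the coarse support is exact at all resolutions, for any positive Hölder densities. For constant densities, the required dilation has order exactly $\log\log n$. This growth is slow enough to be compatible with the few active-set updates reported in [1]. It does not affect the correctness of MSIPRM, which adds missing edges through those updates.

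Two questions are not settled here. The upper bound is proved only for constant densities. For those densities, we also do not know whether $\Delta_n$ stays bounded when $\sigma+\sigma'\le1<\sigma+\sigma'+(d-1)\sigma\sigma'$. For $d=2$ and $\sigma=\sigma'$, this is the range $\sqrt2-1<\sigma\le\frac12$.

## Appendix: Proofs

In Appendices A and B we use that $E(r)\le2L$ and that, by covering, $cE(r')\le E(r)\le(r'/r)^{d/2}E(r')$ for $r'\ge r$.

**A. Proof of Lemma 1.** (i) Every convex function $\varphi$ satisfies
$$\operatorname{diam}\partial\varphi(B_s)\le Cs^{1-d}\Delta\varphi(B_{4s}),$$
where $\Delta\varphi$ is its Laplacian measure. To see this, subtract a supporting affine function at the center. The spherical mean $M$ of the remainder is convex in the radius and vanishes at $0$. Hence $M(4s)\le4sM'_-(4s)=Cs^{2-d}\Delta\varphi(B_{4s})$. The remainder is nonnegative and convex, so its Lipschitz constant on $B_s$ is at most $CM(4s)/s$.

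Apply this inequality around each cell and sum. Testing $\Delta\varphi=d+\Delta u$ with a cutoff gives
$$\int_{B_r(x)}o\le Cr^d+C\Delta\varphi(B_{Cr}(x))\le Cr^d+CLr^{d-1}\le Cr^d.$$
It follows that $\langle o^2\rangle_{x,r}\le CL$, which yields the bound on $\nabla u$.

(ii) By Newton's theorem, $\rho_{1/2}-\rho$ is the Laplacian of a smooth function supported in $\overline{B_1}$. Each component of $D^i(u_{r/2}-u_r)(x)$ therefore equals $\int\nabla u\cdot\nabla\zeta$, where $\zeta$ is supported in $\overline{B_r(x)}$ and $|D^m\zeta|\le Cr^{2-d-i-m}$ for $m\le2$.

By (i), replacing $\nabla u$ by $j$ costs at most $Cr^{1-i}$. Since $\tau$ is a bijection and $|j|\le|j|^2$, Taylor's formula gives
$$0=\sum_k[\zeta(\tau k)-\zeta(k)]=\int j\cdot\nabla\zeta+O\big(r^{-i}\|j\|_{x,3r}^2\big).$$
This proves (ii).

(iii) Put $k^+=\tau k-p$ and $\tilde y_l=y_{l+p}-p\in\square_l$. Then $\tilde y_{k^+}-x_k=J_k-p$, and (3) gives
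$$\tilde u(\tilde y_{k^+})-\tilde u(x_k)\ge\tfrac12|J_k-p|^2.$$
Let $0\le\chi\le1$ be $r^{-1}$-Lipschitz, equal to $1$ on $B_{5r}(x)$ and to $0$ outside $B_{6r}(x)$. Since $k\mapsto k^+$ is a bijection,
$$\tfrac12\sum_k\chi(k^+)|J_k-p|^2\le\sum_k\chi(k)[\tilde u(\tilde y_k)-\tilde u(x_k)]+\sum_k[\chi(k)-\chi(k^+)]\tilde u(x_k).$$
Throughout $\square_k$, the first bracket is at most $C(|j-p|+o)$, and the second summand is at most $r^{-1}|j-p|(|\tilde u|+CL)$. Only cells inside $B_{10r}(x)$ contribute. The claim follows from $|J_k-j_k|\le\sqrt d$, part (i) and the Cauchy–Schwarz inequality. ∎

**B. Proof of Proposition 2.** (i) Let $m(r)=\sqrt L+\|\nabla u_r\|_\infty$. For $r\ge L$ and $\varepsilon\le1$, Lemma 1(i) gives $\|u-u_{\varepsilon r}\|_{x,10r}\le C\varepsilon rE(r)$. Apply Lemma 1(iii) with $\tilde u=u-u_{\varepsilon r}(x)$ and take the supremum over $x$. This yields
$$E(r)\le Cm(\varepsilon r)+C\varepsilon E(r).$$
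Fix a small dyadic $\varepsilon$ to absorb the last term. For $r\ge L/\varepsilon$, boundedly many applications of Lemma 1(ii) give
$$m(\varepsilon r)\le m(r)+C+CLE(r)/r .$$
Hence there is $C_1$ such that $E(r)\le Cm(r)$ for $r\ge r_0:=C_1L$. For these $r$, Lemma 1(ii) becomes
$$m(r/2)\le(1+CL/r)\,m(r)+C.$$

The product of the factors over $r=2^ir_0$ is bounded. With $S=2^{\lceil\log_2q\rceil}r_0$, we obtain $m(r_0)\le C(m(S)+\log q)$. Moreover, $\|D^2u_S\|_\infty\le CL/S\le C/q$, so $\partial_eu_S\le\omega(q)+C$ for every $e$. Therefore
$$E(r_0)\le C\big(\sqrt L+\omega(q)+\log q\big).$$

It remains to show that $L\le CE(r_0)$, and we may assume $\operatorname{Lip}u\ge L/2$. Choose $x$ with $|\nabla u(x)|\ge L/4$. By convexity of $\varphi$,
$$\nabla u(x+z)\cdot z\ge\nabla u(x)\cdot z-|z|^2 .$$
Thus $|\nabla u|\ge cL$ on a cone of volume $cL^d$ inside $B_L(x)$, and Lemma 1(i) gives $L\le CE(r_0)$. Absorbing $\sqrt L$ proves the first assertion. The second is the case $q=2n$.

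(ii) At scales $s\ge L^2$, we have $E(s)^2/s\le4$. Summing Lemma 1(ii) with $i=2$ over the scales $2r,4r,\dots$ gives $\|D^2u_r\|_\infty\le C/r$. Summing it with $i=0$ from $r$ down to $L^2$ gives $\|u-u_r\|_\infty\le Cr+CL^3\le Cr$.

Let $p(x)$ be an integer vector nearest to $\nabla u_r(x)$. The affine approximation then holds even on $B_{10r}(x)$. Also, $|p(x)-p(x')|\le C$ for $|x-x'|\le11r$. By Lemma 1(iii) and covering, the finite number $Y=\sup_x\|j-p(x)\|_{x,r}$ satisfies $Y^2\le C(1+Y)$. Hence $Y\le C$. ∎

**C. Proof of Lemma 2.** (i) Call $S\subset\mathbb L$ *admissible* if some bijection $\pi:Q_0\to S$ moves each point by at most $\bar L$, and $S\triangle Q_0$ lies within distance $\bar L$ of the boundary of $[0,\ell]^d$. There are at most $\exp(C\bar L\ell^{d-1})$ admissible sets. By (4), each $S_a=\tau(Q_a)-a$ is admissible. Define
$$F_a(S)=\min_\pi\sum_{k\in Q_0}\tfrac12|x_{a+k}-y_{a+\pi k}|^2,$$
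where the minimum is over bijections of this kind.

Replacing $y_l$ by $l$ for $l\notin Q_a$ changes $F_a(S)$ by at most $C\bar L^2\ell^{d-1}$. The result depends only on the $2\ell^d$ perturbations in $Q_a$. Since $\ell$ divides $n$, this block lies in one reflected copy of $\Omega$. Its perturbations are thus independent, and by symmetry their law does not depend on $a$. Changing one of them changes the result by at most $C\bar L$.

By McDiarmid's bounded differences inequality [16], a deviation from the mean exceeding $D\bar L^2\ell^{d-1/2}$ has probability at most $2\exp(-cD^2\bar L^2\ell^{d-1})$. Up to periodicity, there are at most $(2n)^d\le\exp(C\bar L)$ blocks. For a large constant $D$, a union bound shows that, with probability at least $1-\exp(-\ell)$,
$$|F_a(S)-F_{a'}(S)|\le C\bar L^2\ell^{d-1/2}\qquad\text{for all }a,a'\text{ and admissible }S. \tag{11}$$
This is the event $\mathcal E_\ell$.

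By (2), $\sum_{l\in S}\beta_{a+l}-\sum_{k\in Q_a}\alpha_k\le F_a(S)$, with equality for $S=S_a$. For $a'=a+z$, it follows that
$$\sum_{l\in S_{a'}}\beta_{a+l}-\sum_{l\in S_a}\beta_{a+l}\le F_a(S_{a'})-F_a(S_a).$$
Add the same inequality with $a$ and $a'$ exchanged, and use (11):
$$\sum_{l\in S_{a'}}(\beta_{a'+l}-\beta_{a+l})-\sum_{l\in S_a}(\beta_{a'+l}-\beta_{a+l})\ge-C\bar L^2\ell^{d-1/2}.$$
Replacing each summand by $W^z(a+l)$ turns the left side into $\ell^dP^z(a)$. By (4), the error is at most $C\bar L^2\,\#(S_a\triangle S_{a'})\le C\bar L^3\ell^{d-1}$. This proves (i).

(ii) Apply Proposition 2(ii) at $a$ and $a+z$ with radius $2d\ell$. Let $p,p'$ be the resulting slopes, and put $v=p'-p$ and $h=j(\cdot+z)-j$. Then $|v|\ge C_0-C$ and $\|h-v\|_{a,2d\ell}\le C$.

Let $r=\bar L^3$ and $V=W^z*\rho_r$. Since $|V-W^z|\le2\bar L^4$ and only $S_a\triangle S_{a+z}$ contributes, replacing $W^z$ by $V$ changes $P^z(a)$ by at most $C\bar L^5/\ell\le C$. As $|D^2V|\le C\bar L^{-2}$,
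$$V(\tau^zk)-V(\tau k)=\nabla V\cdot h+O(1)\qquad\text{on }\square_k .$$
Lemma 1(i) gives $\nabla V=h*\rho_r+O(1)$. Hence both $\nabla V-v$ and $h-v$ are bounded in mean square on the block. It follows that $P^z(a)\ge|v|^2-C|v|-C$, which is at least $1$ when $C_0$ is large. ∎

**D. Proof of Lemma 4.** We take $k_0=0$ and may assume $t\le\log R$. Let $A=DT(k_0)$, and let $f_0,g_0$ be the densities at $k_0$ and $Tk_0$, so that $f_0=g_0\det A$. Within distance $CR$ of these points, the errors $T-T_0$, $\mu_k-f_0$ and $\nu_l-g_0$ are $O(n^{-c})$. They contribute $o(1)$ to every sum below.

*Localization.* If $\delta(x)>\varepsilon s$ for some $s\ge\max\{|x|,1\}$ and a small $\varepsilon$, the Lipschitz bound gives $t^2\ge c\varepsilon^{d+2}s^2$. Hence we can choose $r=Ct$ so that every pair with $X_{kl}>0$ and $\min\{|k|,|\hat l|\}\le2R$ satisfies
$$|\hat l-k|\le C\delta(k)\le\tfrac14\max\{|k|,r\}. \tag{12}$$
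Summing over dyadic annuli also gives
$$\sum_{|k|\ge r}\delta(k)^i\,|k|^{-d-1}\le Ct^i/r\le Ct,\qquad i=1,2. \tag{13}$$
Take a smooth cutoff $\chi$ supported in $\{2r\le|x|\le R\}$ and equal to $1$ on $\{4r\le|x|\le R/2\}$, with $|D^m\chi|\le C|x|^{-m}$ for $m\le3$. Put $\zeta=\chi\zeta_A$ and $Z=A^{-1}\nabla\zeta$.

*The marginal constraints.* We have
$$\sum_{k,l}X_{kl}[\zeta(\hat l)-\zeta(k)]=\sum_l\nu_l\zeta(\hat l)-\sum_k\mu_k\zeta(k).$$
Since $|D^2\zeta|\le C|x|^{-d-1}$, the midpoint rule shows that each sum on the right is $f_0\int\zeta+O(1)$. Expanding the left side with (12) and (13), we obtain
$$\Big|\sum_{k,l}\frac{X_{kl}}{\mu_k}\,Z(k)\cdot(l-T_0k)\Big|\le Ct. \tag{14}$$

*The dual constraints.* Choose a convex $\varphi$ with $y_l\in\partial\varphi(x_k)$ whenever $X_{kl}>0$. Let $\Phi_0$ be a quadratic function with gradient $T_0$, and set $U(k)=(\varphi-\Phi_0)(x_k)$, normalized by $U(0)=0$. For $X_{kl}>0$ and $v=x_{k+e}-x_k$,
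$$U(k+e)-U(k)\ge v\cdot(y_l-T_0x_k)-\tfrac12v\cdot Av. \tag{15}$$
Using (15) at both endpoints gives $|U(k+e)-U(k)|\le C\delta(k)$ for $|k|\le CR$. The Poincaré inequality on nested dyadic cubes then yields
$$\sum_{|k|\le s}|U(k)|\le Cts^{d+1},\qquad1\le s\le2R. \tag{16}$$

For $r\le|k|\le2R$, the pattern and (12) give
$$v=e+O(1/|k|),\qquad \eta_l-A\xi_k=\tfrac12(\sigma'I+\sigma A)\theta(k)+O(\delta(k)/|k|).$$
Thus (15) implies
$$U(k+e)-U(k)\ge e\cdot(l-T_0k)+\tfrac12e\cdot(\sigma'I+\sigma A)\theta(k)-\tfrac12e\cdot Ae-C\delta(k)/|k| .$$
Take $e=\operatorname{sign}(Z_i(k))e_i$, multiply by $|Z_i(k)|X_{kl}/\mu_k$, and sum over $i,k,l$. By (9), (13) and (14), the right side is at least
$$\tfrac12\sum_{4r\le|k|\le R/2}G_A(k)-Ct\ \ge\ c\log(R/r)-Ct.$$

Writing $Z_i^\pm$ for the positive and negative parts, the left side equals
$$\sum_{i,k}\big[Z_i^+(k)-Z_i^-(k+e_i)\big]\big[U(k+e_i)-U(k)\big].$$
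By (13), replacing the first bracket by $Z_i(k)$ costs at most $Ct$. Summation by parts then turns the sum into
$$-\sum_kU(k)\sum_i[Z_i(k)-Z_i(k-e_i)].$$
Since $\operatorname{div}Z_A=0$, the inner sum is $O(|k|^{-d-2})$, except near the two cutoff annuli, where it is $O(|k|^{-d-1})$. By (16), the total is at most $Ct$.

We conclude that $c\log(R/r)\le Ct$. Since $r=Ct$, this gives $t\ge c\log R$. ∎
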